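# Restricted Subset Queries Do Not Yield Counterexamples in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Angluin, Antonopoulos and Fisman showed that subset queries answered only "yes" or "no" suffice to find a counterexample in polynomial time when the target is given by a deterministic Büchi acceptor. This is the central step of their algorithm for learning derived ω-tree languages. We show that it is impossible when the complement of the target is given by a nondeterministic Büchi acceptor, although a counterexample of linear size then exists. The lower bound is unconditional, holds for randomized algorithms, and uses a two-letter alphabet. Consequently, for such targets, tree membership queries cannot extract a rejected path from a rejected tree in polynomial time. The proof constructs a small random Büchi acceptor that almost surely accepts a path of any given graph with two non-commuting loops, and almost surely rejects any given lasso, even when the graph and the lasso are polynomially larger than the acceptor.

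## 1. Introduction

A subset query asks whether the language of a given acceptor is contained in an unknown target language $L$. If it is not, an *unrestricted* query returns a counterexample, and a *restricted* query returns only "no" [Ang88].

Angluin, Antonopoulos and Fisman [AAF19] proved that the counterexample can often be recovered. For finite words they find it in time polynomial in the query and the shortest counterexample, whatever the target. For ω-words they find it in time polynomial in the query and a deterministic Büchi acceptor for $L$. They need this in order to lift the learning algorithm of Maler and Pnueli [MP95] to the derived language $\mathit{Trees}_d(L)$, which consists of the $d$-ary trees with all paths in $L$. A membership query about a tree is a restricted subset query about $L$, and the learner must turn a rejected tree into a rejected path.

Their proof pumps a single run of the target acceptor that eventually avoids the accepting states. It therefore also works when the complement of $L$ is given by a nondeterministic *co-Büchi* acceptor. In model checking, however, the bad behaviors are normally given by a nondeterministic *Büchi* acceptor (NBW) [VW86]. A restricted subset query is then a call to a model checker that reports only its verdict. Each verdict is computable in polynomial time, and each "no" has a short witness. Can a witness be recovered from the verdicts in polynomial time?

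We show that it cannot, even for the query $\Sigma^\omega$. The *cost* of an algorithm is the total number of states in its queries plus the length of its output. Other computation is free.

**Theorem 1.1.** *Let $|\Sigma|=2$, let $c$ be a positive integer, and let $n$ be sufficiently large. For every randomized algorithm of cost at most $n^c$ that uses restricted subset queries with NBW inputs, there is a target $L\ne\Sigma^\omega$ such that*

1. *the complement of $L$ has an NBW with at most $n$ states, and*
2. *the algorithm outputs a pair $(u,v)$ with $uv^\omega\notin L$ with probability at most $n^{-c}$.*

By (1), a counterexample with $|u|+|v|\le 2n$ exists. The paths of a regular tree are recognized by an NBW of the same size [AAF19, Lemma 5.1], so we obtain the following.

**Corollary 1.2.** *Let $d\ge2$. No algorithm of cost polynomial in an NBW for the complement of $L$ finds a rejected path of a given rejected tree by membership queries about $\mathit{Trees}_d(L)$. This holds even for a one-state tree whose paths are all of $\Sigma^\omega$.*

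Hiding a password in the target does not prove the theorem, because subset queries support binary search. Instead we make every answer predictable. With high probability, a query is answered "no" exactly when its acceptor has two non-commuting loops at a reachable accepting state. The difficulty is that the learner chooses these loops, and they may be far longer than the target acceptor has states.

The closest work on this difficulty concerns separating two words of length $N$ by a small automaton. Robson [Rob89] and Chase [Cha21] combine aperiodic factors with positions modulo a prime, as we do. The best published bound we know is $N^{1/4+o(1)}$ states [Sep26a], and $\exp(\Omega(\sqrt{\log N}))$ states are necessary [Sep26b]. Those upper bounds do not suffice here. We need $N^{o(1)}$ states and an automaton chosen before the words, and that automaton must almost never accept a fixed word. Our construction yields $N^{o(1)}$ states for separation along the way.

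We also borrow fingerprinting [KR87], rare events as a substitute for counting [Mor78], cut points determined by content with separate treatment of periodic regions [KK19], and the light-edge argument of [ST83].

Section 2 gives definitions and states the technical theorem, and Section 3 derives Theorem 1.1 from it. Sections 4–6 prove the technical theorem.

## 2. Definitions

### 2.1. Words and weights

The alphabet $\Sigma$ has two letters. A finite word $w$ is *periodic* if it has a period at most $|w|/3$, and *aperiodic* otherwise. We use the theorem of Fine and Wilf [FW65]: a word with periods $\pi,\pi'$ and length at least $\pi+\pi'$ has period $\gcd(\pi,\pi')$. Recall also that if $v$ is primitive, then equal factors of $v^\omega$ of length at least $|v|$ start a multiple of $|v|$ apart.

Fix an integer $C$, and let the integer $P$ tend to infinity. All inputs have length at most $P^C$. We write $X\lesssim Y$ for $X\le P^{o(1)}Y$. A quantity is *small* if it is $\lesssim1$, and a probability is *fair* if it is $\gtrsim1$. The $o(1)$ terms may depend on $C$ and on the construction under discussion, but never on a word, a prime or a scale.

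An *expression* is a concatenation of letters and powers $(e)^k$, where $e$ is an expression. A letter costs $1$, a power costs $P$ times the cost of $e$ regardless of $k$, and costs add under concatenation. Let $\mu_0(w)$ be the least cost of an expression for $w$. We fix a cheapest expression for each word. For an input, its powers are nested at most $C$ deep.

The *weight* $\mu(w)$ is the maximum of $\mu_0$ over the factors of $w$. Weight is subadditive, monotone under taking factors, and at most $|w|$. A factor of $v^k$ is a factor of $v$, or a power of $v$ between two factors of $v$. Induction on expressions therefore gives
$$\mu_0(w)\le\mu(w)\le2\mu_0(w).$$
The *height* of a primitive word $v$ is the largest weight of a factor of $v^\omega$. It is at most $2P\mu(v)$.

### 2.2. Machines

The letter $p$ denotes a prime in $[P,2P]$. A set of such primes is *thin* if it has $\lesssim P^{1/2}$ elements. "For almost all $p$" means outside a thin set that depends only on the words and the construction named, and not on the surrounding input.

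A *machine* specifies, for each $p$, a probability distribution on deterministic automata with a small number of states. With the $t$-th letter, the automaton also reads the *clock value* $(r+t)\bmod p$. All claims hold for every offset $r$. A factor together with its clock values is a *timed word*.

A machine may *tick* after reading a letter. The timed word between two consecutive ticks is a *block*. A machine is *$\theta$-sparse* if, for every $p$, every input and every position, the probability of a tick there is $\lesssim1/\theta$.

We may run a constant number of machines in parallel, or a small number one at a time. We may also *guess* among a small number of machines by choosing one at random. Guessing preserves fair probabilities.

### 2.3. Alarms and comparators

Let $\mathcal W$ be a set of words closed under taking factors.

An *alarm of scale $\theta$* for $\mathcal W$ is a $\theta$-sparse machine with the following property. For every $w\in\mathcal W$ with $\mu(w)\ge\theta$, for almost all $p$, and for every occurrence of $w$ in any input, the machine ticks in that occurrence with fair probability.

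A *comparator* for $\mathcal W$ is a machine with the following property. For every $z\in\mathcal W$, for almost all $p$, and for all inputs $zax'$ and $zby'$ with letters $a\ne b$ and the same offset, the two final states differ with fair probability.

**Theorem 2.1.** *For every $C$, the set of all inputs has a comparator, and it has an alarm of every scale $\theta\in[1,P^C]$.*

## 3. The lower bound

*Proof of Theorem 1.1.* Put $P=\lfloor n^{1/3}\rfloor$, $Q=n^c$, $\theta=Q^9$ and $C=40c$. Independently $P$ times, choose a uniform prime $p$ and an automaton from the alarm of scale $\theta$. Equip each automaton with its own clock, starting at offset $0$.

Let $T$ be the set of words at whose end one of these automata ticks. Let $B=(\Sigma^*T)^\omega$, and let $L$ be the complement of $B$. Then $B$ has an NBW with $P^{2+o(1)}\le n$ states.

*A fixed lasso is almost never in $B$.* Let $|v|\le Q$. If $uv^\omega\in B$ for some $u$, then one of the automata ticks when started at one of the $|v|$ phases of $v^\omega$. Its first tick comes within $n|v|$ letters. By sparsity, this has probability $\lesssim PnQ^2/\theta$, which is at most $Q^{-5}$.

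*Two distinct loops almost always meet $B$.* Let $x\ne y$ have the same length, at most $3Q^2$. An expression of cost less than $\theta$ for an input has fewer than $\theta$ letters and at most $C\theta$ powers, each with exponent at most $P^C$. So only $2^{O(\theta\log P)}$ inputs have weight less than $\theta$.

Hence some $w\in\{x,y\}^{\theta P}$ has weight at least $\theta$. Its length is at most $P^C$. Each sampled automaton ticks in $w$ with fair probability. Thus $w^\omega\in B$ except with probability $\exp(-P^{1-o(1)})$.

*Answers are predictable.* Call an NBW $G$ *branching* if some reachable accepting state has two loops whose labels do not commute. Suppose $G$ has at most $Q$ states. For each reachable accepting state $q$ on a cycle, let $v_q$ be the primitive root of a shortest loop at $q$.

If $G$ is not branching, its language is contained in $\bigcup_q\Sigma^*v_q^\omega$. The answer to $G$ is then "yes" except with probability $Q^{-4}$.

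If $G$ is branching, some $q$ has a loop outside $v_q^*$. A product construction gives such a loop of length at most $Q(Q+1)$. Concatenating it with the shortest loop in both orders gives words $x\ne y$ as above. The answer is then "no" except with probability $Q^{-4}$.

Now fix the algorithm's random bits, and answer "no" exactly to its branching queries. This determines, independently of $L$, at most $Q$ queries and at most one output within the cost bound. Except with probability $2Q^{-3}$, all these answers are correct and the output is not in $B$.

The one-state acceptor for $\Sigma^\omega$ is branching, so $B\ne\emptyset$ with probability at least $1/2$. Conditioned on this event, the algorithm succeeds with probability at most $4Q^{-3}\le n^{-c}$. Averaging gives the required target. ∎

## 4. Preliminary results

### 4.1. Aperiodic factors

**Lemma 4.1.**

(a) *If a word has least period $\pi$ and length at least $2\pi$, then appending a letter that violates the period makes it aperiodic. We call such a letter a* break.

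(b) *An aperiodic word of weight at least $\tau$, where $\tau\ge3$ is an integer, has an aperiodic factor of weight exactly $\tau$.*

*Proof.* (a) By Fine and Wilf, a period of at most a third of the new length would be a multiple of $\pi$. The new letter would then continue the period $\pi$.

(b) Take a shortest aperiodic factor of weight at least $\tau$. If its weight exceeded $\tau$, deleting either end letter would leave a periodic word. By Fine and Wilf, the gcd of the two periods would be a period of the overlap, and hence of the whole factor. This is a contradiction. ∎

**Lemma 4.2.** *Let $\mu(w)\le\kappa$.*

(a) *Disjoint factors of $w$ that each contain an aperiodic factor of weight at least $16\kappa/P$ have total weight at most $8\kappa$.*

(b) *An aperiodic word of weight at least $\tau\ge16\kappa/P$ occurs at most $24\kappa/\tau$ times in $w$.*

(c) *If $v$ is primitive and $1\le j\le P$, then $\mu(v^j)\ge j\mu(v)/48$. In particular, the height of $v$ is at most $96\mu(v^P)$.*

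*Proof.* (a) In the expression for $w$, the base of a top-level power costs at most $\kappa/P$. An aperiodic factor of this power lies within four copies of the base, so its weight is at most $8\kappa/P$. Thus none of the given factors lies inside a top-level power.

Give mass $1$ to each top-level letter. In each top-level power, give each of the first $P$ and last $P$ copies a mass equal to the cost of the base. The total mass is at most $2\kappa$.

Let a given factor $I$ fully contain mass $m$. It contains at most two partial copies, so $\mu_0(I)\le m+4\kappa/P$. Hence $\mu(I)\le2m+\mu(I)/2$, that is, $\mu(I)\le4m$.

(b) Occurrences start more than a third of the word's length apart. Taking every third occurrence gives disjoint factors, and (a) applies.

(c) Let $j\ge2$. The aperiodic word $v^2$ occurs $j-1$ times in $v^j$. Either $\mu(v^j)>P\mu(v)/16$, or (b) gives $j-1\le24\mu(v^j)/\mu(v)$. ∎

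### 4.2. Fingerprints

Let $H$ be a comparator for $\mathcal W$. A *fingerprint* of a timed word consists of

- the final state of $H$, started afresh on that word;
- the length modulo a random one of the first $\lceil\log^2P\rceil$ primes;
- the value of a random Boolean function at the first clock value.

Fingerprints are computed by a machine.

We will attach thin sets to the positions of a word, meaning the gaps between its letters. A position, or a tick at that position, is *spoiled* if $p$ belongs to its set.

**Lemma 4.3.** *Thin sets can be attached to the positions of any input $W$ so that the following holds. Let $b,b'$ be different timed words whose underlying words occur in $W$ starting at unspoiled positions. Suppose that they differ in length or in first clock value, or that their longest common prefix is in $\mathcal W$. Then their fingerprints differ with fair probability.*

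*Proof.* The first two cases are immediate. For the third, consider the trie of suffixes of $W$. At each branching node $z$, charge $z$ to all suffixes below a child that has at most half of the suffixes below $z$. Each suffix receives at most $\log_2|W|$ charges.

Attach to each position the union of the exceptional sets of $H$ for the words $z\in\mathcal W$ charged to the suffix starting there. The longest common prefix of $b$ and $b'$ is charged to one of the two suffixes. So $p$ is not exceptional for it. ∎

### 4.3. Counting ticks

Let $E$ be small. A letter of $w$ is *deep* in a power of its expression if it lies in that power but outside the first $EP$ and last $EP$ copies of the base. The *core* of $w$ consists of the letters that are deep in no power. By induction it has at most $(2E)^C\mu(w)\lesssim\mu(w)$ letters.

Suppose an automaton with $c\le E/10$ states reads a power. State and clock together take at most $2cP$ values. After the first $2cP$ copies the run is therefore periodic, with a period of at most $2cP$ copies. So a deep tick recurs one period earlier and one period later, and the first tick in $w$ lies in the core. For a $\theta$-sparse machine this gives
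$$\Pr[\text{some tick in }w]\lesssim\mu(w)/\theta. \tag{1}$$

Call a tick in $w$ *repeating* if the two blocks before it and the block after it lie in $w$ and are identical, and their underlying word occurs in $w$ starting at an unspoiled position.

Let $F\le P^{0.1}$. A machine is *$F$-tame on $w$* if the following holds for every assignment of thin sets to the positions of $w$. For all but $\lesssim F^2P^{1/2}$ primes, and for every occurrence of $w$ in an input, except with probability $\lesssim1/F$,

> at most $F^2$ ticks in $w$ are non-repeating, and none of these is spoiled.

The implied factors must not depend on $F$.

Given $E$, $F$ and $\theta$, call $w$ *calm* if it has no factor $u^{EP}$ with $u$ primitive of height greater than $\theta/F^2$.

**Lemma 4.4.** *Let $\theta\ge6$. If $\mathcal W$ has an alarm of scale $\theta/3$, then it has an alarm $M$ of scale $\theta$, called* spaced, *with the following property.*

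*Let $E$ be small and at least ten times the number of states of $M$. Let $F\le P^{0.1}$, and let $w$ be any word with $\mu(w)\le F\theta$ and with thin sets attached. For all but $\lesssim F^2P^{1/2}$ primes, except with probability $\lesssim1/F$:*

(a) *the core contains at most $F^2$ ticks, none of them spoiled;*

(b) *every block inside $w$ has weight greater than $\theta/F^2$;*

(c) *a tick can be deep only in a top-level power of weight greater than $\theta/F^2$.*

*In particular, $M$ is $F$-tame on $w$ if $w$ is calm.*

*Proof.* Run independent copies $M_1,M_2$ of the given alarm. Keep a tick of $M_1$ if $M_2$ has ticked since the previous tick of $M_1$, or since the start if there is none. A word of weight at least $\theta$ splits into two parts of weight at least $\theta/3$. With fair probability $M_2$ ticks in the first and $M_1$ in the second. So $M$ is an alarm.

(a) The expected number of core ticks is $\lesssim F$. Summed over all primes, the number of spoiled core positions is $\lesssim F\theta P^{1/2}$. So for all but $\lesssim F^2P^{1/2}$ primes it is at most $\theta/F$. Apply sparsity and Markov's inequality.

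(b) If this fails, some block of $M_1$ inside $w$ has weight at most $\theta/F^2$ and contains a tick of $M_2$. The first such block ends in the core, since otherwise it has a copy one period earlier. In expectation, $\lesssim F$ blocks of $M_1$ end in the core. By (1) and independence, each one of such low weight contains a tick of $M_2$ with probability $\lesssim F^{-2}$.

(c) A power with a deep tick contains a block, so (b) applies. A nested power has weight at most $2F\theta/P<\theta/F^2$. ∎

**Lemma 4.5.** *Let $v$ be primitive with $288\mu(v)\le\theta/F^2$. Every factor of $v^\omega$ shorter than $EP|v|$ is calm.*

*Proof.* Suppose it contains $u^{EP}$ with $u$ primitive. If $EP|u|\ge|u|+|v|$, then Fine and Wilf give $|u|=|v|$, contradicting the length bound. Otherwise $u^{EP}$ is a factor of $v^3$. By Lemma 4.2(c), the height of $u$ is then at most $288\mu(v)$. ∎

## 5. Two constructions

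### 5.1. Making ticks rarer

The first construction makes ticks rarer by a polynomial factor while keeping the number of states small. It applies several random tests in succession, reusing the same memory.

**Lemma 5.1.** *Let $\theta\le\kappa\le P^C$, let $N$ be a $\theta$-sparse machine, and let $\mathcal W$ have a comparator. Let $\delta$ be a fair lower bound on the probability in Lemma 4.3. There is a small $m$ such that, for every sufficiently large small $F$, there is a $\kappa$-sparse machine with the following property.*

*Suppose a word $W$ contains $\gtrsim\kappa/\theta$ disjoint* windows, *and each window contains $m$ disjoint* cells. *Suppose each cell ends with a* tag *of weight at most $\theta P^{-0.03}$, and that*

1. *for almost all $p$, each tag occurs only once in $W$ as a timed word;*
2. *for each cell and almost all $p$, the machine $N$ ticks in the cell with probability at least $\delta$;*
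3. *each cell without its last letter belongs to $\mathcal W$;*
4. *$N$ is $F$-tame on each window.*

*Then for almost all $p$, the new machine ticks in any given occurrence of $W$ with fair probability.*

*Proof.* Choose a small $S$ with $(1-\delta)^S\le P^{-3C}$. Put $m=\lceil8\delta^{-2}S\log P\rceil$ and $\Lambda=\lceil F^2\rceil$. Let $r\le\sqrt{\log P}$ tend to infinity so slowly that $\Lambda^{r+1}$ is small. Then $k=\lceil(\kappa/\theta)^{1/r}\rceil$ is small, and $\kappa/\theta\le k^r\lesssim\kappa/\theta$.

*The machine.* Take independent fingerprints $f_*,f_1,\dots,f_\Lambda$. A tick of $N$ is a *report* if $f_*$ distinguishes the block ending there from the preceding block.

Guess $o\in[0,\Lambda)$ and $0=a_0<a_1<\dots<a_r\le\Lambda$. Skip the first $o$ reports, and number the rest cyclically by $1,\dots,\Lambda$. While waiting for report number $a$, compute $f_a$ on each block. Let $b_a$ be the block ending at that report.

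Take independent random functions $g_a$ with values in $\mathbb Z_k$. Tick at report number $a_r$ if
$$\sum_{a_{i-1}<a\le a_i}g_a(f_a(b_a))=0\qquad\text{for } i=1,\dots,r. \tag{2}$$
Only one sum and one $f_a$ are active at a time, so the number of states is small. Given everything except the functions $g_a$, condition (2) has probability $k^{-r}$. So the machine is $\kappa$-sparse.

*One window.* Attach to $W$ the thin sets of Lemma 4.3. Hypotheses 2 and 4 exclude a thin set of primes for each window. By averaging, almost every $p$ is excluded for at most half of the windows. Fix such a $p$ satisfying hypothesis 1, and a window for which it is not excluded.

By (1) and the choice of $F$, except with probability $\delta/2$ the tameness event holds and no tag in the window contains a tick. Assume this. The window then contains at most $\Lambda$ reports, since a report is non-repeating. Moreover, every block between two of its ticks occurs at an unspoiled position.

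Consider a cell that contains a tick, other than the first and last such cells. The block starting at its last tick contains its tag. Call this block *tagged*. It and its predecessor lie between ticks of the window.

Any other block in $W$ with the same length and first clock value differs from the tagged block no later than the end of the tag, by hypothesis 1. Their common prefix is in $\mathcal W$, by hypothesis 3. Lemma 4.3 therefore applies to the tagged block and any other block in $W$ that occurs at an unspoiled position. In particular, the tagged block ends in a report with probability at least $\delta$.

Count the reported tagged blocks, taking the count to be zero when our assumption fails. The count is at most $m$, and its expectation is at least $\delta(m\delta/2-2)\ge m\delta^2/4$. So with probability at least $\delta^2/8$ it is at least $m\delta^2/8\ge rS$.

In this event, call the window *aligned* if its first reported tagged block has number $1$, and its $(iS)$-th has number $a_i$ for each $i\le r$. The guesses achieve this with probability at least $\Lambda^{-r-1}$. So the window is aligned with fair probability.

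*All windows.* It follows that, with fair probability, $\gtrsim\kappa/\theta$ windows are aligned. Fix such an outcome. It does not involve $f_1,\dots,f_\Lambda$ or the functions $g_a$.

Take two aligned windows and an index $i$. The $i$-th sum of the first window involves $S$ tagged blocks. Each gets a different fingerprint from the equally numbered block of the second window with probability at least $\delta$, independently. By a union bound, with probability $1-o(1)$ there is such a difference for every pair of aligned windows and every $i$.

The events (2) for the aligned windows are then pairwise independent over the choice of the $g_a$. The number that occur has expectation $e\gtrsim1$ and second moment at most $e+e^2$. So one occurs with probability at least $e/(1+e)$, which is fair. ∎

### 5.2. Extending a comparator

A *rung* is a machine that emits *restarts* and designates some of them as *reports*. Let $R_1,\dots,R_k$ be rungs, with $k$ constant, and let $H$ be a comparator for $\mathcal W$.

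Consider inputs $x=zax'$ and $y=zby'$ with $a\ne b$, and put $t=|z|$. Let $s_0=0$. Let $s_j$ be the last restart of $R_j$ in $(s_{j-1},t]$, or $s_{j-1}$ if there is none. The rungs are *$G$-good* for $x,y$ if

- **(G1)** each $R_j$ reports at most $G$ times in $(s_{j-1},t]$;
- **(G2)** for each $j$, on at least one of $x,y$, the first restart of $R_j$ after $t$ is a report or does not exist;
- **(G3)** the suffix of $z$ after $s_k$ belongs to $\mathcal W$, and $p$ is not exceptional for it.

**Lemma 5.2.** *Let $G$ be a fixed positive power of $P$. There is a random clocked automaton with $\lesssim G^7$ states that distinguishes $x$ from $y$ with fair probability whenever the rungs are $G$-good for $x,y$ with fair probability.*

*Proof.* Choose a random prime $q\in[G^7,2G^7]$ and maintain the position modulo $q$. This counter is shared by all rungs. Choose $U\subseteq\mathbb Z_q$ by including each element independently with probability $G^{-2}$.

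We define units $A_1,\dots,A_{k+1}$. The unit $A_{k+1}$ computes a fingerprint, based on $H$, of the text since its last reset. This fingerprint is its *value*. For $j\le k$, the unit $A_j$ holds a bit, a *frozen* flag, and the length since its last reset modulo a random small prime as in Section 4.2. Resetting $A_j$ clears these and resets $A_{j+1}$.

Let the $g_j$ be independent random Boolean functions. The *term* of $A_j$ at position $e$ is
$$g_j(e\bmod q,\ \text{value of }A_{j+1}).$$
At a report of $R_j$, an unfrozen $A_j$ adds the term to its bit modulo $2$, and then freezes if $e\bmod q\in U$. Each restart of $R_j$ resets $A_{j+1}$.

The value of $A_j$ consists of its length residue and its bit, with the current term added if $A_j$ is not frozen. At each position, values are computed before these updates, and resets are performed last. The automaton stores the latest value of $A_1$. It has $\lesssim q$ states.

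Fix good rungs. On each input, let $e_j$ be the first position after $t$ at which $A_j$ is reset or the input ends. We show by downward induction on $j$ that, with fair probability, the values of $A_j$ at the respective positions $e_j$ differ on $x$ and $y$. For $j=k+1$ this is (G3), and $j=1$ proves the lemma.

For $j\le k$, consider the reports of $R_j$ in $(s_{j-1},t]$, its first $\lceil G^3\rceil$ reports after $t$ on each input, and the two positions $e_j$. With probability $1-o(1)$:

- distinct positions in this list are distinct modulo $q$;
- $A_j$ is not frozen at $t$;
- $A_j$ freezes before it can use a report outside the list.

The terms added up to $t$ are the same on both inputs. By (G2), on one input, say $x$, the term at $e=e_{j+1}$ enters the value of $A_j$. Among the terms after $t$ on either input, only a term on $y$ at the same position $e$ could have the same argument.

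If $e$ is also $e_{j+1}$ on $y$, the arguments differ by induction. Otherwise $A_{j+1}$ was reset on $y$ between $t$ and $e$, and its length residues on the two inputs differ with probability $1-o(1)$. These failure bounds also hold conditionally on success at the inner units, because all the length comparisons can be secured in advance: their positions depend only on the rungs.

Thus some argument of $g_j$ occurs exactly once after $t$. The two values of $A_j$ then differ with probability at least $1/2$. ∎

## 6. Proof of Theorem 2.1

Let $\mathcal C_\ell$ be the set of inputs of weight at most $\ell$. We prove by induction that $\mathcal C_\ell$ has a comparator, and that the set of all inputs has alarms of all scales up to $\ell$.

**Base case: $\ell=P^{1/2}$.** For scale $\theta\le\ell$, tick at the clock values in a random set of density $1/\theta$. A word of weight at least $\theta$ has at least $\theta$ different clock values, so this is an alarm.

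A word $z\in\mathcal C_\ell$ has length at most $\ell$, since any power costs at least $P$. The comparator sums a random Boolean function of the letter and clock value. It stops at the first clock value in a random set of density $P^{-3/4}$. With probability $1-o(1)$ it includes letter $|z|+1$ and stops before a clock value repeats. The two sums then differ with probability $1/2$.

**Inductive step.** Assume the claim for $\ell$, and put
$$\ell'=\ell P^{0.01},\qquad \alpha=\lfloor\ell P^{-0.1}\rfloor,\qquad \tau=\lfloor\ell P^{-0.2}\rfloor.$$
We prove it for $\ell'$, replacing $\ell'$ by $P^C$ if that is smaller. At most $100C$ steps are needed.

Let $\mathcal P$ be the set of inputs that are factors of some $v^\omega$ with $v$ primitive and $\mu(v)\le\alpha$. We treat $\mathcal P$ first.

### 6.1. Alarms for periodic words

Let $\ell<\kappa\le\ell'$, and let $w\in\mathcal P$ have root $v$ and weight at least $\kappa$. Since
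$$\kappa\le\min(|w|/|v|+2,\,2P)\,\mu(v),$$
the word $w$ contains $W=v^j$ with $j=\lfloor\kappa/(4\mu(v))\rfloor\le P/2$.

Apply Lemma 5.1 with the comparator for $\mathcal C_\ell$ and a spaced alarm of scale $\theta=\ell P^{-0.05}$. The cells are consecutive copies of $v^i$, where $i=\lceil48\theta/\mu(v)\rceil$. By Lemma 4.2(c), their weight lies in $[\theta,49\theta]$. The tag of a cell is its last copy of $v$.

If $p\nmid|v|$, each tag occurs only once in $W$ as a timed word, because $j<p$. Windows of $m$ consecutive cells are calm by Lemma 4.5. So the alarm is $F$-tame on them for small $F\ge49m$. There are $\gtrsim\kappa/\theta$ windows.

Hence $\mathcal P$ has alarms of all scales up to $\ell'$.

### 6.2. Marking long runs

An alarm may tick very many times in a high power of low weight. We now construct a machine that makes almost all such ticks repeating.

**Lemma 6.1.** *There is a small $E_0$ such that for every $\theta\in[6,\ell']$ there is a $\theta$-sparse machine $N$, called a* marker, *with the following properties.*

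(a) *Let $u$ be primitive, with height in $[96\theta,192\theta]$. For almost all $p$, with fair probability, the ticks of $N$ in the second half of any given occurrence of $u^{E_0P}$ are exactly the positions of one residue class modulo some $d$. Here $d$ is a multiple of $p$ and of $|u|$, and $d\le E_0P|u|/8$.*

(b) *For $F\le P^{0.1}$, the marker is $F$-tame on every word of weight at most $\min(F\theta,\ell')$.*

*Proof.* Let $M$ be a spaced alarm of scale $\theta$ for $\mathcal P$, with at most $c$ states. Guess $V$ below a small bound specified in the proof of (a). Let $M'$ keep every $V$-th tick of $M$, and let $c'\ge c$ bound its number of states.

Let $\delta$ be the probability in Lemma 4.3 for $\mathcal C_\ell$. Choose a small $S$ with $(1-\delta)^S\le P^{-C-1}$, and put $\Lambda=c'S$. Take independent fingerprints $f_0,\dots,f_{\Lambda-1}$.

The $i$-th block of $M'$ *agrees* if $f_{i\bmod\Lambda}$ has the same value on it and on its predecessor. The marker ticks at a tick of $M'$ when the last $\Lambda$ blocks all agree. Only two fingerprints are active at a time. Take $E_0$ to be at least $100c'\Lambda$ and at least ten times the number of states of $N$.

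(a) By Lemma 4.2(c), $\mu(u)=O(\theta/P)$. So $u^P\in\mathcal P$, and $\mu(u^P)\ge\theta$. With fair probability, $M$ ticks in the $P$ copies of $u$ that follow the first $2cP$. It then ticks periodically through the rest of the power, with a period $d\le2cP|u|$ divisible by $p$ and $|u|$.

The prefix $u^{4cP}$ is calm by Lemma 4.5. Apply Lemma 4.4 with a sufficiently large small $F$. With fair probability, the number of ticks per period is then both positive and below a small bound. We use this bound for $V$.

If $V$ equals the number of ticks per period, then $M'$ ticks once per period and its blocks are identical. After $\Lambda+3$ periods, $N$ ticks whenever $M'$ does. This happens within the first half of the power.

(b) Assume the conclusions of Lemma 4.4 for $M$, with $E=E_0$. It suffices to show that, except with probability $1/P$, every deep tick of $N$ is repeating.

Consider a top-level power containing a deep tick of $M'$, and let $u$ be its primitive root. Then $\mu(u)\le2\min(F\theta,\ell')/P$. Consider the blocks of $M'$ in the periodic part of its run on this power. They are longer than $u$, by Lemma 4.4(b). Each has a copy starting at a tick in the first $E_0P$ copies of the base. That tick is in the core by Lemma 4.4(c), so it is unspoiled.

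If all these blocks are identical, the deep ticks of $N$ in this power are repeating.

Suppose they are not all identical. Two consecutive identical blocks have length divisible by $p$ and by $|u|$. Among $c'+1$ consecutive identical blocks, two would start in the same state, and all blocks of the periodic part would be identical. So the $\Lambda$ comparisons preceding a deep tick of $M'$ include at least $S$ between different blocks.

Two different blocks with the same length and first clock value differ within their first $|u|$ letters. Their common prefix has weight at most $2\mu(u)\le\ell$, so Lemma 4.3 applies. Hence $N$ keeps this tick with probability at most $(1-\delta)^S\le P^{-C-1}$. A union bound finishes the proof. ∎

A *long run* is a factor $u^{E_0P}$ with $u$ primitive. Its height is the height of $u$.

Let $\mathcal P'$ consist of the inputs of weight at most $\ell'$ and length at most $E_0P|v|$ that are factors of $v^\omega$, for some primitive $v$ with $\mu(v)\le\alpha$. By Lemma 4.2(c), $\mathcal P'$ contains every long run of weight at most $\ell'$.

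### 6.3. A comparator for periodic words

Fix $0<\eta<0.001$ and put $F=P^\eta$. Let $\theta_j=\ell'F^{-j}$, and let $k=O(1/\eta)$ be the first index with $\theta_k\le\ell/2$.

Let $z\in\mathcal P'$. Put $z_0=z$. For $j\ge1$, let $z_j$ be the longest suffix of $z$ of weight at most $\theta_j$. We guess the rung $R_j$ as follows.

- If $z_j=z$, it emits nothing.
- Otherwise it is a spaced alarm for $\mathcal P$ of scale $\theta_j/2$, and each tick is both a restart and a report.

The rungs are independent. In the second case $R_j$ ticks in $z_j$ with fair probability. So, with fair probability, $s_j$ is at or after the start of $z_j$ for every $j$.

Attach to each position of $z$ the exceptional set of the comparator for $\mathcal C_\ell$ on the suffix starting there, provided that suffix is in $\mathcal C_\ell$. Apply Lemma 4.4 to $z_{j-1}$, with $2F$ in place of $F$ and with $E>E_0$. This word is calm by Lemma 4.5.

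Except with probability $P^{-\eta+o(1)}$, the rung $R_j$ therefore has at most $4F^2$ ticks in $z_{j-1}$, all unspoiled. This failure probability is negligible against a fair probability. So the rungs are $F^3$-good with fair probability.

Lemma 5.2 gives an automaton with $P^{O(\eta)+o(1)}$ states, fair success probability, and $P^{1/2+O(\eta)+o(1)}$ exceptional primes. The constants in $O(\eta)$ are absolute. Letting $\eta$ tend to $0$ sufficiently slowly with $P$ gives a comparator for $\mathcal P'$.

### 6.4. Alarms for all words

It suffices to treat integer scales $\kappa\in(\ell,\ell']$ and words $W$ of weight exactly $\kappa$.

*Pieces.* Cut $W$ from left to right. Each *piece* is the shortest prefix of the remaining word that is aperiodic and has weight at least $\alpha$.

By Lemma 4.1(a), a piece of weight greater than $\alpha$ is a periodic word of $\mathcal P$ followed by a break. Likewise, the final remainder has weight less than $\alpha$ or belongs to $\mathcal P$. If the remainder has weight at least $\kappa/2$, the alarm of Section 6.1 at scale $\kappa/2$ suffices.

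Otherwise, for some $\theta=2^i\alpha$, there are $\gtrsim\kappa/\theta$ pieces with weight in $[\theta,2\theta)$. We guess $\theta$ and call these pieces *selected*.

*Cells and tags.* There are two cases.

- If $\theta\le\ell P^{-0.05}$, choose in each selected piece an aperiodic tag of weight $\tau$, by Lemma 4.1(b). Pair consecutive selected pieces. A cell extends from the start of the first to the end of the tag in the second. Let $N$ be a spaced alarm of scale $\theta/2$ for all words, and let $\mathcal W=\mathcal C_\ell$.
- If $\theta>\ell P^{-0.05}$, the cells are the selected pieces. The tag of a cell is its shortest suffix that has weight at least $\tau$ and includes two periods and the break. It is aperiodic and has weight at most $3\alpha+1$. Let $N$ be a spaced alarm of scale $\theta/2$ for $\mathcal P$, and let $\mathcal W=\mathcal P'$.

In both cases, for almost all $p$, the machine $N$ ticks in a given cell with fair probability.

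By Lemma 4.2 there are $O(P^{0.11})$ tags, each with $O(P^{0.21})$ occurrences in $W$. The distance between two occurrences has at most $C$ prime divisors in $[P,2P]$. So for almost all $p$, every tag occurs only once as a timed word.

*Windows.* Form windows from $m$ consecutive cells, with $m$ as in Lemma 5.1. By Lemma 4.2(a), at least half of the windows have weight $\lesssim\theta$. Keep those. Choose a small $F$ that is large enough for Lemma 5.1 and makes their weights at most $F\theta/2$.

Suppose at least half of the kept windows contain no long run of height greater than $\theta/(2F^2)$. These windows are calm for $E\ge E_0$, so $N$ is $F$-tame on them. Hypothesis 3 of Lemma 5.1 also holds. In the first case their weight is at most $\ell$. In the second case the periodic part of each cell is too short to contain a long run with the same period, so it lies in $\mathcal P'$. Lemma 5.1 gives the required machine.

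Suppose instead that $\gtrsim\kappa/\theta$ kept windows contain such a long run. Choose one run in each, and slide it to the right until it is followed by a break. Sliding preserves its height. An aperiodic factor of the region it sweeps has weight $O(\ell'/P)<\tau$, so it cannot sweep over a whole tag. Except in the last window of $W$, the break therefore comes no later than the end of the next window. Dropping the last run and taking every second remaining one makes the runs with their breaks disjoint.

Use these runs with their breaks as new cells, with tags defined as in the second case. The tags have weight $O(\tau)$ and are unique as timed words for almost all $p$, by the same count as before.

The heights lie between $\theta/(2F^2)$ and $48F\theta$. So we can guess $\theta'$, within a small factor of $\theta$, such that $\gtrsim\kappa/\theta'$ of the runs have height in $[96\theta',192\theta']$. Form new windows from these cells, and again keep a half of weight $\lesssim\theta'$.

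Apply Lemma 5.1 to the marker of scale $\theta'$ and the comparator for $\mathcal P'$, with new values of $m$ and $F$. Hypotheses 2 and 4 follow from Lemma 6.1, and hypothesis 3 holds by the definition of $\mathcal P'$.

If at any point too few cells or windows remain to carry out these steps, then $\kappa/\theta$ is below a small bound independent of $W$. In that case $N$ is already $\kappa$-sparse, and it ticks in a selected piece with fair probability.

Guessing among all these machines gives an alarm of scale $\kappa$ for all words.

### 6.5. A comparator for all words

Let $z\in\mathcal C_{\ell'}$, and define $F,\theta_j,k,z_j$ as in Section 6.3. If $z_j=z$, stage $j$ emits nothing. Otherwise it uses two rungs.

The second rung is a spaced alarm of scale $\theta_j/2$ for all words, now available from Section 6.4. Each of its ticks is a restart and a report. It ticks in $z_j$ with fair probability, so the last reset after stage $j$ is at or after the start of $z_j$.

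If $z_{j-1}$ has no long run of height greater than $\theta_j/(8F^2)$, the first rung emits nothing. The second then has at most $4F^2$ ticks in $z_{j-1}$, all unspoiled, as in Section 6.3.

Otherwise let $\rho$ be the rightmost such long run. Either $\rho$ is followed in $z$ by a break, or it ends at $t=|z|$. In the latter case it is followed by a break in one of the two inputs, which we call $x$. The suffix of $z$ after the first letter of $\rho$ is calm. It remains to find a first rung that restarts within this suffix and satisfies (G1) and (G2).

Guess a scale $\theta$ such that the height of $\rho$ is in $[96\theta,192\theta]$, and run the marker of that scale. Since $\mu(z_{j-1})\le F^4\theta$, the marker is $F^4$-tame on $z_{j-1}$.

Take an independent fingerprint based on the comparator for $\mathcal P'$. The reports of the rung are the marker ticks at which this fingerprint distinguishes the last two blocks. Reports are non-repeating, so at most $F^8$ of them lie in $z_{j-1}$.

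Enlarge the thin set at each position of $\rho$ by the exceptional set of this comparator for the suffix of $\rho$ starting there. Assume the event of Lemma 6.1(a), and let $s$ be the last marker tick in $\rho$. Let $\sigma$ be the next marker tick on $x$, if there is one.

The block from $s$ to $\sigma$ differs from its predecessor. Either their lengths differ, or their first difference is at the break. In particular $s$ is non-repeating, and hence unspoiled. When the lengths agree, the common prefix is the suffix of $\rho$ after $s$. So $\sigma$, if it exists, is a report with fair probability.

We guess between two choices of restarts.

- If $\sigma$ exists and $\sigma\le t$, the restarts are the reports. There is a restart at $\sigma$, and (G2) is automatic.
- Otherwise the restarts are all the marker ticks. The last one up to $t$ is $s$. The next one on $x$, if any, is the report $\sigma$, so (G2) holds.

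In either case the second rung is needed only on the calm suffix, where it has at most $4F^2$ ticks, all unspoiled. Thus (G1) holds with $G=F^8$.

Finally, consider the last reset after all stages. If it is at position $0$, then $z\in\mathcal C_\ell$. Otherwise it is in $z_k$, and it is either one of the alarm ticks just counted or a non-repeating marker tick. It is therefore unspoiled, and (G3) holds for $\mathcal C_\ell$.

The rungs are independent and constant in number. Each failure probability from Lemmas 4.4 and 6.1(b) is at most $P^{-\eta+o(1)}$. So the rungs are $F^8$-good with fair probability, outside $P^{1/2+O(\eta)+o(1)}$ primes.

Apply Lemma 5.2 and let $\eta$ tend to $0$ slowly, as before. This gives a comparator for $\mathcal C_{\ell'}$ and completes the induction. ∎

## 7. Discussion

Whether a counterexample can be recovered from verdicts depends on the acceptance condition used for the bad behaviors. For nondeterministic co-Büchi acceptors, the method of [AAF19] recovers one in polynomial time. For nondeterministic Büchi acceptors, no algorithm does.

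The size of the queries is essential to the lower bound. With exponentially large queries, binary search among the short lassos needs only $O(n)$ of them. Our proof gives no explicit superpolynomial rate, and we do not determine the optimal cost.

The hard targets are recognizable by deterministic co-Büchi acceptors, but these may be exponentially larger than $n$. Whether recovery is polynomial in the size of a deterministic co-Büchi or parity acceptor remains open. Also, Corollary 1.2 concerns the extraction of a path by membership queries, which is the step used in [AAF19]. It does not exclude a reduction that uses equivalence queries for this purpose.

## References

[AAF19] D. Angluin, T. Antonopoulos, D. Fisman. Query learning of derived ω-tree languages in polynomial time. *Logical Methods in Computer Science* 15(3):21, 2019.

[Ang88] D. Angluin. Queries and concept learning. *Machine Learning* 2, 1988.

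[Cha21] Z. Chase. Separating words and trace reconstruction. *STOC*, 2021.

[FW65] N. J. Fine, H. S. Wilf. Uniqueness theorems for periodic functions. *Proceedings of the AMS* 16, 1965.

[KK19] D. Kempa, T. Kociumaka. String synchronizing sets: sublinear-time BWT construction and optimal LCE data structure. *STOC*, 2019.

[KR87] R. M. Karp, M. O. Rabin. Efficient randomized pattern-matching algorithms. *IBM Journal of Research and Development* 31, 1987.

[Mor78] R. Morris. Counting large numbers of events in small registers. *Communications of the ACM* 21, 1978.

[MP95] O. Maler, A. Pnueli. On the learnability of infinitary regular sets. *Information and Computation* 118, 1995.

[Rob89] J. M. Robson. Separating strings with small automata. *Information Processing Letters* 30, 1989.

[Sep26a] Separating words with $O(n^{1/4+o(1)})$ states. arXiv:2612.13417, 2026.

[Sep26b] Superpolylogarithmic lower bound for the separating words problem. arXiv:2612.21244, 2026.

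[ST83] D. D. Sleator, R. E. Tarjan. A data structure for dynamic trees. *Journal of Computer and System Sciences* 26, 1983.

[VW86] M. Y. Vardi, P. Wolper. An automata-theoretic approach to automatic program verification. *LICS*, 1986.
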